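# SROIQ with Constraint Networks: A Decidability Criterion and Exact Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ontologies about time and space need constraints between values that belong to different individuals. The logic SROIQ(C) adds such constraints, taken from an ω-admissible constraint system C, to SROIQ. It was presented by Bhardwaj as decidable. We determine how far this claim holds for infinite systems of binary relations that include equality.

We introduce a syntactic condition, *separation*, which keeps roles that carry constraints apart from roles that are counted in the reverse direction. Every plain SROIQ knowledge base satisfies it. For functional concrete roles and paths in path normal form, a prescribed use of roles has a decidable satisfiability problem exactly when it is separated. In particular, the unrestricted logic is undecidable.

We then find the exact complexity of the separated logic. It is N3ExpTime-complete if the relations of C have finite VC dimension and its networks can be tested in NP, as for Allen's relations. It is 4ExpTime-complete if some relation has infinite VC dimension and networks can be tested in exponential time, as for RCC8. These bounds extend to longer paths and non-functional concrete roles under three further conditions, none of which can be dropped for Allen's relations.

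**Keywords:** *SROIQ, Constraint Networks, Description Logic, Decidability, VC Dimension*

# Chapter 1. Introduction

A language for representing knowledge is useful only if one can also reason in it. Description logics (DLs) are designed around this requirement. The DL SROIQ [7], which underlies OWL 2, combines nominals, inverse roles, number restrictions and role chains while remaining decidable.

Many domains need more. One event ends before its successor begins, or one region lies inside another. Constraint networks express such facts, and ω-admissible constraint systems [14] are the standard way to add them to a DL.

Bhardwaj [3] defined the combination SROIQ(C) and proposed a tableau algorithm for it, with sketched proofs of soundness, completeness and termination. He left its complexity open and explained why his method could not handle longer paths. In this paper we show that the decidability claim needs a restriction on the use of roles. We find the exact restriction, establish the resulting complexity, and extend the logic to longer paths.

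## 1.1 Related Work

Lutz and Miličić [14] proved decidability for ALC with ω-admissible systems, and Baader and Rydval [2] related these systems to homogeneous structures. ExpTime-completeness is known for several logics:

- SHIQ with comparisons of rational numbers [12];
- ALC with ω-admissible domains whose networks can be tested in exponential time [4];
- the extension of the latter by nominals and counting, without inverse roles [1];
- its extension by inverse roles, without nominals [6].

Demri and Gu [6] point out the difficulty of having inverse roles and nominals together. The papers [1, 4, 6] allow predicates of higher arity, and [1] allows richer counting, neither of which we treat. Long paths of non-functional roles are studied for the integers in [10] and are left as future work in [4].

Key constraints are a known source of undecidability for concrete domains [13]. To our recollection, Labai [11] obtains undecidability from nominals, inverses and functionality over the ordered integers, which are not ω-admissible. Without constraints, SHOIQ is NExpTime-complete [18] and SROIQ is N2ExpTime-complete [9].

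We borrow several techniques. Our algorithm eliminates local configurations, as in [1, 4]. The choice of roots in our models is a semantic form of the NN-rule [8]; see also [16]. Our lower bounds use Tobies' method of bounding cardinalities through a nominal [18] and adapt Kazakov's doubly exponential counters [9].

## 1.2 Contribution of the Work

For infinite ω-admissible systems of binary relations with equality, we obtain the following.

- **A decision procedure.** It covers all separated and all nominal-free knowledge bases whose paths satisfy the conditions of Section 2.2.4. Nominals, inverses, counting and role chains may occur together with constraints.
- **Exact complexity.** Under the assumptions on network testing stated in Theorem 1, the complexity is determined by whether C has finite VC dimension. Unlike in [1, 4, 6], constraints increase the complexity, and Allen's relations and RCC8 behave differently.
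- **Exactness of the criterion.** For path normal form and functional concrete roles, every non-separated use of roles gives an undecidable logic (Theorem 2). Thus the claim of [3] is false as stated.

## 1.3 Organization of the Report

Chapter 2 presents the logic, the algorithm and the results. Appendix A analyses the algorithm, Appendix B proves the lower bounds, and Appendix C proves the undecidability results.

# Chapter 2. Reasoning in SROIQ with Constraint Networks

## 2.1 Constraint Systems

A **constraint system** $C=\langle Rel,\mathfrak M\rangle$ consists of a finite set $Rel$ of binary relation symbols and a class $\mathfrak M$ of structures. In each structure, every ordered pair of elements, called *values*, lies in exactly one relation. Throughout, $Rel$ contains a symbol $eq$ that is interpreted as the identity.

A **network** is a set of constraints $(v\ r\ v')$ over variables. It is **complete** if it has exactly one constraint for each ordered pair of its variables. It is **satisfiable** if it maps homomorphically into a member of $\mathfrak M$. The system is **ω-admissible** [14] if the following hold.

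1. Satisfiability of finite networks is decidable.
2. *Patchwork.* If two finite satisfiable networks have the same complete restriction to their common variables, their union is satisfiable.
3. *Compactness.* A countable network is satisfiable if all its finite subnetworks are.

We call $C$ **infinite** if the members of $\mathfrak M$ have unbounded size. By König's lemma and compactness, some member is then infinite. In the other case, values can be replaced by concept names, and nothing beyond SROIQ is needed.

For $M\in\mathfrak M$, $r\in Rel$ and a set $X$ of values, the *traces* of $r$ on $X$ are the sets $\{a\in X : a\ r\ c\}$ for $c\in M$. We call $C$ **independent** if, for some relation $r$ or its converse, there are arbitrarily large finite $X$ all of whose subsets are traces. Otherwise $C$ is **dependent**, that is, its relations have finite VC dimension. In the dependent case, the Sauer–Shelah lemma [17] gives a constant $\delta$ such that each relation and each converse has at most $(|X|+1)^\delta$ traces on any finite $X$.

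Allen's relations and RCC8 are ω-admissible [14], and their networks can be tested in NP.

- Allen's system is dependent. A trace is determined by the position of two endpoints among the endpoints of $X$.
- RCC8 is independent. Take disjoint closed discs. Any selection of them is the set of discs that are non-tangential proper parts of one region, made of slightly larger discs and one distant disc.

## 2.2 The Logic SROIQ(C)

### 2.2.1 Syntax

We take SROIQ from [7], with its regular role inclusions, and allow arbitrary inclusions between simple roles. We add concrete roles $g$ and constraint individuals $i$.

A **path** is a sequence $S_1\dots S_jg$ with $j\ge0$, where the $S_1,\dots,S_j$ are simple roles and $g$ is a concrete role or a constraint individual. For paths $U,U'$ and $\rho\subseteq Rel$, the new concepts are

$$\exists U,U'.\rho\qquad \forall U,U'.\rho\qquad {\ge}k\,g\qquad {\le}k\,g .$$

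The first two are called *existential* and *universal restrictions*. A knowledge base (KB) may also contain inclusions $g\sqsubseteq g'$ and assertions $g(a,i)$ and $(i\ \rho\ i')$.

A restriction is **short** if its two paths together contain at most one occurrence of an abstract role, and **long** otherwise. A KB is in **path normal form** (PNF) if all its restrictions are short. This is the logic of [3], where sets $\rho$ are expressed by Boolean combinations.

SHOIQ(C) is the corresponding extension of SHOIQ. For SHOIQ(C) we assume that numbers are written in unary. For SROIQ(C) they may be written in binary.

### 2.2.2 Semantics

An interpretation $\mathcal I$ is a SROIQ interpretation together with a structure $M_{\mathcal I}\in\mathfrak M$. It maps concrete roles to relations between elements and values, and constraint individuals to values. In a path, a constraint individual relates every element to its value.

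Write $U^{\mathcal I}(d)$ for the set of values reached from $d$ along $U$. An element $d$ satisfies $\exists U,U'.\rho$ if some pair in $U^{\mathcal I}(d)\times U'^{\mathcal I}(d)$ lies in a relation of $\rho$. It satisfies $\forall U,U'.\rho$ if every such pair does. The concepts ${\ge}k\,g$ and ${\le}k\,g$ count $g$-values. Axioms and assertions have their usual meaning.

### 2.2.3 Knowledge Base Transformation

We pass to negation normal form, using $\neg\exists U,U'.\rho\equiv\forall U,U'.(Rel\setminus\rho)$, and rewrite ${\le}0\,S.D$ as $\forall S.\neg D$. We then name subconcepts in the standard way. In particular, ${\le}k\,S.D$ becomes ${\le}k\,S.B$, and $\top\sqsubseteq B\sqcup\neg D$ is normalised in turn. Reflexivity and irreflexivity are expressed with $Self$, and negative assertions with fresh concept names.

For the universal role $\mathsf u$, we replace $A\sqsubseteq\exists\mathsf u.B$ by either $A\sqsubseteq\bot$ or $B(a)$ with $a$ fresh. We replace $A\sqsubseteq\forall\mathsf u.B$ by either $A\sqsubseteq\bot$ or $\top\sqsubseteq B$. All of these exponentially many choices are tried.

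For each role $R$, an automaton of exponential size accepts exactly the role chains that imply $R$ [7]. As in [9], we replace $A\sqsubseteq\forall R.B$ by axioms that simulate this automaton, and drop the inclusions with chains of length at least two. Closing a model of the result under the dropped inclusions changes no simple role. Hence this step also preserves satisfiability in the presence of paths. For SHOIQ it is polynomial.

The resulting **normal form** has the following parts, where $A$ and $B$ are concept names or $\top$.

- *Concept axioms* $\top\sqsubseteq\beta$, with $\beta$ a Boolean combination of concept names.
- *Concept axioms* $A\sqsubseteq X$, where $X$ is one of
$$\{o\},\ \neg\{o\},\ \exists S.Self,\ \neg\exists S.Self,\ {\ge}k\,R.B,\ {\le}k\,S.B,\ \forall R.B,\ {\ge}k\,g,\ {\le}k\,g,\ \exists U,U'.\rho,\ \forall U,U'.\rho .$$
Here $k\ge1$ for abstract roles, and $\exists R.B$ is written ${\ge}1\,R.B$.
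- *Role axioms* $R\sqsubseteq R'$, $Dis(S,S')$ and $g\sqsubseteq g'$.
- *Assertions* $A(a)$, $R(a,a')$, $g(a,i)$ and $(i\ \rho\ i')$.

All definitions below refer to this form. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the abstract role inclusions and their inverses.

### 2.2.4 Separated Knowledge Bases

An abstract role is

- **generating** if it occurs in some ${\ge}k\,R.B$ or in an existential restriction;
- **counted** if it occurs in some ${\le}k\,S.B$;
- a **path role** if it occurs in a path.

A role and its inverse are classified separately.

A generating role $R$ is **back-counted** if $R^-\sqsubseteq^*S$ for some counted $S$. It **carries constraints** if $R$ or $R^-$ is a subrole of a path role. Two generating roles $R,R'$ are **linked** if one counted role has a subrole in $\{R,R^-\}$ and a subrole in $\{R',R'^-\}$. The connected components of this relation are the **blocks**.

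> A KB is **separated** if no block contains both a back-counted role and a role that carries constraints.

Every KB without path roles is separated. So is every KB without counted roles, and every KB without inverse roles or symmetry assertions. A separated KB may, for example, say that each event has exactly one cause, which precedes it, and use all of SROIQ on other roles. Requiring some events to *be* causes would destroy separation.

A role is **bounded** if the KB contains $\top\sqsubseteq{\le}k\,S.\top$ or $\top\sqsubseteq{\le}k\,g$ for it. A KB is **path-safe** if it satisfies the following conditions.

- **(P1)** In each path of an existential restriction, every abstract role except the first is bounded.
- **(P2)** If a nominal occurs, each such path that contains an abstract role ends in a bounded concrete role or a constraint individual.
- **(P3)** If a nominal occurs, no generating $R$ has $R^-\sqsubseteq^*S$ for a role $S$ of a long universal restriction.

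A KB in PNF is path-safe if its concrete roles are functional, and also if it has no nominal.

## 2.3 Decision Procedure for SROIQ(C)

### 2.3.1 Preliminaries

Let $\mathcal K$ be a path-safe KB in normal form that is separated or nominal-free. We may assume that it names an individual. Let $n$ be its size, with numbers in unary, and let $\ell\ge1$ bound the length of its paths. Put

$$b=(4n)^{2\ell+2},\qquad N=\begin{cases}n&\text{if there is no nominal or no back-counted role,}\\ n(n+1)^{2^{4n}}&\text{otherwise.}\end{cases}$$

We first shorten the paths. Consider each proper suffix $V$ of a path in an existential restriction or a long universal restriction. If $V$ has length one, let $[V]=V$. If $V=SV'$, let $[V]$ be a fresh concrete role, and add the **definition**

$$[V](d)=\bigcup\{[V'](e):(d,e)\in S\}.$$

Replace each path $SV$ of these restrictions by $S[V]$. By (P1), the role $S$ in a definition is bounded or belongs to a long universal restriction.

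The truth of a concept axiom or definition at $d$ now depends only on the edges at $d$, and on the concept names and values of $d$ and its neighbours.

### 2.3.2 Bases and Tiles

In this section, the values of a finite interpretation are the variables of a complete satisfiable network in which $eq$ holds only on the diagonal.

A **base** is such an interpretation that satisfies the assertions and role axioms. It has at most $N$ elements, each with at most $b$ values. Every value belongs to an element or to a constraint individual.

A **tile** extends a base by new elements and their values, leaving the base unchanged. It has a distinguished **centre** $c$ and satisfies the following conditions.

- **(T1)** Every new role edge is incident with $c$. If $c$ is new, one other element, new or in the base, is marked as its *parent*. All remaining new elements are *children* of $c$.
- **(T2)** There are at most $n$ children, and each element has at most $b$ values. A new centre is adjacent to at most $n+1$ base elements.
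- **(T3)** All concept axioms and definitions hold at $c$. The role axioms, the axioms $A\sqsubseteq\forall R.B$ and the axioms with short universal restrictions hold everywhere.
- **(T4)** If $c$ is new, its edge with any base element $z$ other than its parent is **silent**. This means that there is no axiom $A\sqsubseteq{\le}k\,S.B$ with $z\in A$, $c\in B$ and $(z,c)\in S$, and that $(z,c)$ lies in no role of a long universal restriction.

Let $e$ be a child in a tile with centre $c$. A tile with new centre $c'$ and parent $p'$ **continues** it at $e$ if the pairs $(c,e)$ and $(p',c')$ agree as follows.

- If $c$ is in the base then $p'=c$. Otherwise $p'$ is new.
- Corresponding elements have the same concept names, and the two pairs are joined by the same roles.
- There is a bijection from the base values and the values of $c,e$ to the base values and the values of $p',c'$. It fixes the base values and preserves the network and the concrete roles.

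### 2.3.3 The Algorithm

A **certificate** is a base with a set of tiles over it such that every base element is the centre of a tile, and every child in every tile has a continuation in the set.

For each base, the algorithm lists all tiles up to renaming. It repeatedly deletes any tile that has a child without a remaining continuation. It accepts if a certificate remains for some base.

**Theorem 1.** *Let $C$ be an infinite ω-admissible constraint system with equality. Satisfiability is decidable for path-safe SROIQ(C) knowledge bases that are separated or nominal-free. It is complete for the following classes.*

| Path-safe KBs | Assumption on $C$ | SROIQ(C) | SHOIQ(C) |
|---|---|---|---|
| separated | dependent, networks testable in NP | N3ExpTime | N2ExpTime |
| separated | independent, networks testable in ExpTime | 4ExpTime | 3ExpTime |
| no nominal, or no back-counted role | networks testable in ExpTime | 2ExpTime | ExpTime, for bounded path length |

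*The lower bounds hold already in PNF with functional concrete roles.*

The proof is in Appendices A and B. In particular, separated path-safe SROIQ(C) is N3ExpTime-complete for Allen's relations and 4ExpTime-complete for RCC8. The last row includes the whole nominal-free part of the logic of [3].

## 2.4 Issues with Extensions

**Dropping separation.** A **profile** consists of a finite set $H$ of inclusions between single roles and three finite sets $G,Q,P$ of roles, none of them universal. A KB *respects* the profile if its inclusions between single roles lie in $H$, and its generating, counted and path roles lie in $G$, $Q$ and $P$ respectively. Separation of a profile is defined as for a KB.

**Theorem 2.** *Let $C$ be an infinite ω-admissible constraint system with equality, and fix a profile. For KBs in PNF with functional concrete roles that respect the profile, satisfiability is decidable if and only if the profile is separated. Undecidability needs only one nominal and no role chains.*

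The profile $H=\emptyset$, $G=P=\{R\}$, $Q=\{R^-\}$ is not separated. Thus already ALCOIQ(C) is undecidable. The reduction uses only that $eq$ is an equivalence relation, so it also applies if distinct variables of a model may be related by $eq$.

**Dropping path-safety.** The conditions on paths cannot be removed in general either.

**Proposition 3.** *For Allen's relations, omitting any one of (P1), (P2) and (P3) makes satisfiability undecidable, even without counted roles. For (P2), this happens in PNF and without inverse roles.*

Both statements are proved in Appendix C. They correspond to two assumptions in the termination sketch of [3, Appendix A.1]. The first is that nominal nodes created by the NN-rule contribute no values to the blocking test. The second is that every node, including a nominal node, has boundedly many values.

## 2.5 Conclusion and Future Work

For PNF and functional concrete roles, separation is exactly the condition on the use of roles under which SROIQ can be combined with an infinite ω-admissible system with equality. When networks can be tested in NP, the cost of the combination depends only on whether the VC dimension is finite.

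Non-simple roles in paths and systems without equality are not treated here. It also remains to develop a practical tableau algorithm for separated KBs, and to study grounded circumscription over them.

# Appendix A. Analysis of the Algorithm

## A.1 Termination

A base has at most $W=Nb+n$ values. A tile adds at most $n+2$ elements and $(n+2)b$ values. Both can therefore be described with $\mathrm{poly}(N,b)$ bits, and the algorithm terminates. A continuation is tested by trying all bijections between at most $2b$ new values. If networks can be tested in exponential time, the total time is $2^{\mathrm{poly}(N,b)}$.

We have $N\le2^{2^{O(n)}}$ and $b\le2^{O(n\log n)}$, so this time is triply exponential in $n$. The number $n$ is polynomial in the input size for SHOIQ(C) and exponential for SROIQ(C). This gives the upper bounds in the second row of Theorem 1.

If $N=n$, the time is $2^{n^{O(\ell)}}$. Since $\ell$ is at most the input size, this gives the third row.

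Now let $C$ be dependent. In Section A.3 we obtain, for every satisfiable KB, a certificate whose networks all lie in a single structure $M_{\mathcal I}$. In that structure, a value can be related to the base values in at most $(W+1)^{2\delta|Rel|}$ ways. Up to renaming, a tile is determined by

- this information for each of its at most $(n+2)b$ new values;
- a choice of $\mathrm{poly}(b)$ base elements and base values;
- $\mathrm{poly}(b)$ further bits.

The certificate thus needs at most $(N+W)^{\mathrm{poly}(b)}$ tiles, which is doubly exponential in $n$. We guess it and verify it, using the NP test for its networks. This gives the first row.

## A.2 Soundness

**Lemma 4.** *If a certificate exists, then $\mathcal K$ is satisfiable.*

*Proof.* Start with the base, whose elements we call *roots*. Attach to each root a copy of a tile centred at it. For each child, attach a copy of a continuation, identifying the two pairs of elements and their values as the continuation prescribes. All other new elements and values are fresh. Repeating this gives a countable forest in which each node is the centre of its own tile.

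When a tile is attached, it shares with the earlier part exactly the base values and the values of the identified elements. On these, its network is complete and equals that of an earlier tile or of the base. The earlier part is satisfiable by induction, so it contains no other constraint on them. Patchwork shows that every finite stage is satisfiable.

By compactness, the union of the networks has a homomorphism $h$ into some $M\in\mathfrak M$. On each tile, $h$ is injective and preserves and reflects all relations, because the network of the tile is complete. Let $\mathcal J$ be the union of the tiles, with values mapped by $h$.

The assertions hold in the base. A node has the same concept names and values in all tiles containing it. All roles between two given nodes appear together in one tile, so the role axioms hold.

All edges at a non-root appear in its own tile. Hence it satisfies the concept axioms and definitions by (T3).

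A root satisfies them in its own tile, but has additional silent edges in $\mathcal J$. These do no harm:

- Existential requirements are preserved when edges are added.
- At-most restrictions and long universal restrictions are unaffected, by (T4).
- Definitions are unaffected, since their roles are bounded or belong to long universal restrictions.
- An axiom $A\sqsubseteq\forall R.B$ or a short universal restriction concerns one edge at a time. For a silent edge, it holds in the tile of the other endpoint, by (T3).

The other concept axioms do not depend on these edges. Finally, induction on $V$ gives $[V]^{\mathcal J}(d)=V^{\mathcal J}(d)$. So the restrictions with their original paths hold too. ∎

## A.3 Completeness

**Lemma 5.** *If $\mathcal K$ has a model $\mathcal I$, it has a certificate whose networks all lie in $M_{\mathcal I}$.*

*Proof.* We use the original paths until the last step.

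**Step 1: demands.** For each element $x$, choose a set $D(x)$ of *demands* $(R,y)$, with $R$ generating and $(x,y)\in R^{\mathcal I}$. It consists of

- $k$ distinct witnesses for each axiom $A\sqsubseteq{\ge}k\,R.B$ with $x\in A$;
- for each existential restriction required at $x$, the first role steps of two fixed witnessing walks;
- all pairs $(S,y)$ with $S$ bounded and generating and $(x,y)\in S^{\mathcal I}$.

Then $|D(x)|\le n$. By (P1), every role step of a chosen walk is a demand of the element at which that step starts.

Delete every non-loop edge that does not follow by role inclusions from a demand or an assertion. The result, still called $\mathcal I$, is a model.

**Step 2: tight and loose roles.** If $\mathcal K$ has a nominal, call a generating role *tight* when its block contains a back-counted role, and *loose* otherwise. If it has no nominal, call every generating role tight. The definitions give three facts.

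- **(F1)** If there is a nominal, neither a tight role nor its inverse is a subrole of a path role.
- **(F2)** The inverse of a loose role is not a subrole of a counted role.
- **(F3)** No counted role has both a loose subrole and a subrole that is tight or the inverse of a tight role.

For $x\ne y$, define

$$\lambda(x,y)=\{S: R\sqsubseteq^*S\text{ for a loose }(R,y)\in D(x)\},$$

$$t(x,y)=\{S: R\sqsubseteq^*S\text{ for a tight }(R,y)\in D(x),\text{ or }R^-\sqsubseteq^*S\text{ for a tight }(R,x)\in D(y)\}.$$

All these roles hold from $x$ to $y$, and $t(y,x)$ consists of the inverses of the roles in $t(x,y)$.

Call $(x,y)$ a *tight pair* if $x\ne y$ and $x$ has a tight demand on $y$. Its *signature* consists of the concept names of $x$, the set $t(x,y)$ and the concept names of $y$. There are at most $2^{4n}$ signatures.

A tight pair is *critical* if some axiom $A\sqsubseteq{\le}k\,S.B$ has $y\in A$, $x\in B$ and $S\in t(y,x)$. This depends only on the signature. Each $y$ is the second component of at most $n$ critical pairs.

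**Step 3: roots.** If there is no nominal, put $Z=\emptyset$. Otherwise start with the set $Z$ of named elements. While there is an unused critical signature all of whose pairs have their second component in $Z$, add their first components to $Z$ and mark the signature as used.

Each round multiplies $|Z|$ by at most $n+1$. If no role is back-counted, there are no tight pairs and nothing is added. At the end we have:

> **(∗)** If $(x,y)$ is critical, $x\notin Z$ and $y\in Z$, then some tight pair $(x',y')$ with the same signature has $y'\notin Z$.

Indeed, the signature is unused, since otherwise $x\in Z$. So the loop would continue if no such pair existed.

The *roots* are the named elements and the elements of $Z$. There are at most $N$ of them.

**Step 4: unravelling.** We build a forest $\mathcal J$, starting from the restriction of $\mathcal I$ to the roots. Each node $d$ has an *origin* $\pi(d)$ in $\mathcal I$, from which it takes its concept names, loops and values. A root is its own origin. Origins of non-roots will lie outside $Z$.

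We also record the element $\pi_d(e)$ that a neighbour $e$ represents from the viewpoint of $d$. Unless stated otherwise, $\pi_d(e)=\pi(e)$. In particular, $\pi_d(d)=\pi(d)$.

Let $d$ have origin $x$. For each $y\ne x$, unless $d$ and $y$ are both roots, apply the following two rules.

- **(L)** Suppose $x$ has a loose demand on $y$. If $y\in Z$, join $d$ to the root $y$ by the roles $\lambda(x,y)$. Otherwise create a child with origin $y$, joined by these roles.
- **(T)** Suppose $(x,y)$ is a tight pair. Do nothing if $d$ was created by (T) and $\pi_d$ maps its parent to $y$. Otherwise there are three cases.
  1. If $y\notin Z$, create a child with origin $y$, joined by $t(x,y)$.
  2. If $y\in Z$ and the pair is not critical, join $d$ to the root $y$ by $t(x,y)$.
  3. If $y\in Z$ and the pair is critical, take $(x',y')$ from (∗). Create a child $e$ with origin $y'$, joined by $t(x,y)$. Put $\pi_d(e)=y$ and $\pi_e(d)=x'$.

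In case 3 the node $d$ is not a root, so $x\notin Z$ and (∗) applies. The construction has three properties.

**(a)** A neighbour $e$ of $d$ has the concept names of $\pi_d(e)$. Every role from $d$ to $e$ holds from $\pi(d)$ to $\pi_d(e)$. In case 3 this follows from equality of the signatures. Two joins can connect the same nodes only if one node is a root, and then both nodes represent their origins.

**(b)** Every demand $(R,y)$ of $\pi(d)$ is met by an $R$-successor $e$ of $d$ with $\pi_d(e)=y$. If $d$ is a root, $e$ can be chosen as a root or a child of $d$.

**(c)** The map $\pi$ preserves all edges of path roles. If $R$ in (b) is a path role, then $e$ can be chosen with $\pi(e)=y$. This holds because case 3 occurs only in the presence of a nominal, and then (F1) applies.

**Step 5: $\mathcal J$ is a model.** The assertions hold on the roots, and role inclusions hold by construction. Boolean axioms, $Self$ axioms and axioms about concrete roles alone are inherited from origins. Nominal axioms hold because no element of $Z$ is copied.

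Property (a) gives disjointness and the axioms $A\sqsubseteq\forall R.B$. Properties (a) and (b) give the axioms $A\sqsubseteq{\ge}k\,R.B$, since distinct $y$ need distinct $e$. Property (c) gives the universal restrictions. It also lifts the chosen walks, which gives the existential restrictions.

It remains to check $A\sqsubseteq{\le}k\,S.B$ at a node $d\in A$. By (a), it suffices to show that $\pi_d$ is injective on the $S$-successors of $d$ in $B$.

Leave aside loops and edges between roots. By (F2), a join made by (L) contributes such a successor only if it was made at $d$. A join made to $d$ by another node in case 2 contributes none, because its pair is not critical. By (F3), the contributing joins therefore all come from one of two groups:

- the joins made by (L) at $d$;
- the joins made by (T) at $d$, together with the parent edge if (T) created $d$.

Each group has at most one join for each represented element $y$, and $y\neq\pi(d)$. If $d$ is a root, these $y$ are not roots. So there is also no collision with a loop or an edge between roots. Thus $\pi_d$ is injective as required.

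**Step 6: extracting the tiles.** An edge between a root and a non-root that is not its child is silent. For its loose part, this follows from (F2) and (P3). For its tight part, it follows from (F1) and the fact that the pair is not critical. Each node has at most $n$ children, and a non-root is adjacent to at most $n+1$ roots.

At each node, keep only the following values:

- the values of bounded concrete roles and of constraint individuals;
- witnesses for the required concepts ${\ge}k\,g$;
- the endpoints of lifted walks that end at the node.

Restricting all concrete roles at the node to these values leaves a model. If there is a nominal, (P2) shows that at most $4n$ values are kept. If there is none, each node has at most $2n+2$ neighbours, so at most $n(2n+2)^\ell$ walks end at it. In either case at most $(4n)^{\ell+1}$ values are kept.

Every role in a suffix $V$ from Section 2.3.1 has at most $4n$ successors at each node. This is clear for bounded roles, for non-roots and in the nominal-free case. In the remaining case the role belongs to a long universal restriction and the node is a root. Then Step 1 and (P3) leave at most $2n+1$ successors among the roots, and all other successors are children. We can therefore interpret $[V]$ as $V^{\mathcal J}$, with at most $b$ values per node in total.

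Take the restriction of $\mathcal J$ to the roots as the base. For each node $d$, add $d$, its parent and its children, with their values and the edges joining $d$ to the elements present.

The only edges at $d$ that can be missing are silent edges at a root. By (b), these are not needed as witnesses, and they do not affect definitions. So the result is a tile. The tile of a child continues the tile of its parent. These tiles, taken up to renaming, form a certificate. ∎

# Appendix B. Lower Bounds

The third row of Theorem 1 inherits ExpTime-hardness from ALC. It inherits 2ExpTime-hardness from SR, which has no nominals, inverses or number restrictions [9]. We prove hardness for the first two rows.

All concrete roles in Appendices B and C.1 are functional and are called *features*. When we give a concept a feature $f$, we require $\exists f,f.\{eq\}$ of its instances. Any Boolean condition on the relations between the features of one element can then be expressed without abstract roles.

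A **reference** from $X$ to $Y$ with equations $f_j=f'_j$ says that each $x\in X$ has a witness $y\in Y$ with $f_j(x)=f'_j(y)$ for all $j$. In this appendix we express it, with a fresh role $e$, by

$$X\sqsubseteq\exists e.Y\qquad\text{and}\qquad X\sqsubseteq\forall f_j,\,e f'_j.\{eq\}\quad\text{for all }j.$$

Concept names are passed to the witness using $\forall e$.

## B.1 Levels

Let $L=2^m$ for SHOIQ and $L=2^{2^m}$ for SROIQ.

**Lemma 6.** *In time polynomial in $m$, one can construct a KB without paths, with concept names $Main$, $Min$, $Max$ and simple roles $s,u$, that has the following properties.*

1. *In each model, the elements of $Main$ have levels in $\{0,\dots,L-1\}$. On $Main$, the concepts $Min$ and $Max$ define the levels $0$ and $L-1$, $s$-edges preserve the level, and $u$-edges increase it by one.*
2. *Every interpretation with domain $Main$ and such levels extends to a model, by adding elements outside $Main$ and interpreting the other symbols.*

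*The only generating or counted role is an auxiliary role $q$.*

*Proof.* For SHOIQ, use the usual binary counter on $m$ concept names.

For SROIQ, use such a counter and a functional role $q$ to attach to each $x\in Main$ a chain $x=x_0,\dots,x_{2^m-1}$. A concept $X$ on this chain stores the bits of the level, least significant first.

Concepts $Y$ and $Y'$, propagated along $q$, say that all earlier bits are $1$ and that all earlier bits are $0$. The concepts $Min$ and $Max$ are constant along the chain. At its last position they equal $\neg X\sqcap Y'$ and $X\sqcap Y$.

Put $q_0=q$, $s_0=s$ and $u_0=u$. For $i<m$ and $e\in\{s,u\}$, add the regular inclusions

$$q_iq_i\sqsubseteq q_{i+1},\qquad e_i\sqsubseteq e_{i+1},\qquad q_i^-e_iq_i\sqsubseteq e_{i+1}.$$

They force $e_m$ to contain $(q^-)^je\,q^j$ for every $j<2^m$, and their least solution contains nothing else. Thus an $e$-edge from $x$ to $y$ gives an $e_m$-edge from $x_j$ to $y_j$.

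Require the $s_m$-successors of a chain element to have the same $X$-bit as that element. Require its $u_m$-successors to have the bit $X\oplus Y$. Forbid $u$-edges leaving $Main\sqcap Max$. This gives (1). For (2), attach disjoint chains and take the least solution of the inclusions. ∎

## B.2 Addresses

Let $\Sigma=\{0,1\}^2$ and $h=L-1$. The concept $A\sqsubseteq Main$ has features $v,p$ and exactly one *digit* from $\Sigma$, stored in concept names. Add

$$A(o),\quad Min(o),\quad A\sqcap Min\sqsubseteq\{o\},\quad A\sqcap\neg Min\sqsubseteq\exists\,child^-.A,\quad A\sqsubseteq{\le}4\,child.A,\quad child\sqsubseteq u.$$

By induction, $A$ has at most $4^i$ elements of level $i$.

A second subconcept of $Main$ consists of **probes**. A probe has six *tracks* $j$, each with features $x_j,y_j$ and a digit $\sigma_j$. It has one state of a deterministic automaton over $\Sigma^6$. It may also have a *payload* of further features and concept names. A probe is *initial* if it has level $0$ and the initial state. We assert that an initial probe exists, and impose three rules.

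- **(R1)** For each $j$, a probe has a reference to an element of $A$ with $v=x_j$, $p=y_j$ and digit $\sigma_j$. Its role is a subrole of $s$.
- **(R2)** For each tuple in $\Sigma^6$, a probe outside $Max$ has a reference to a probe with those digits, the resulting automaton state and the same payload. Each $y_j$ of the witness equals $x_j$ of the source. The role is a subrole of $u$.
- **(R3)** The automaton records whether tracks 1 and 2 have differed. If they have, then $x_1\ne x_2$.

**Lemma 7.** *In every model, the elements of $A$ of level $i$ can be indexed as $a_w$ for $w\in\Sigma^i$, with pairwise distinct $v$-values. If a probe is reached from any initial probe by (R2) along words $w_1,\dots,w_6$, its witness for track $j$ in (R1) is $a_{w_j}$.*

*Proof.* At level $0$ the only element is $o$. Assume the claim for level $i<h$.

For each $w\in\Sigma^i$ and $\sigma\in\Sigma$, some probe is reached along $w\sigma$ on its first track. Its witness has level $i+1$, feature $p=v(a_w)$ and digit $\sigma$. Call it $a_{w\sigma}$.

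These are $4^{i+1}$ distinct elements, so they exhaust the level. Each is therefore the only element of that level with its $p$-value and digit. This determines the witnesses of every probe reached at level $i+1$. A probe reached along two different words on tracks 1 and 2 shows, by (R3), that their $v$-values differ. ∎

Conversely, these axioms have a model for every injective assignment of $v$-values to the words of length at most $h$. Take the tree of words for $A$. For each desired payload, take one probe for every six words of equal length. Then apply Lemma 6(2).

The KB is in PNF and is separated. The roles of references are not linked to other roles and are not back-counted. The only back-counted role is $child^-$, which forms its own block and carries no constraints.

Put $K=2^h$. A word in $\Sigma^h$ codes a row and a column in $\{0,\dots,K-1\}$. An automaton of polynomial size can record, for the six tracks, which coordinates are equal, consecutive or equal to $K-1$. It can also record each coordinate up to a polynomial threshold. Probes in $Max$ have access to this information.

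## B.3 Hardness for Infinite Systems

Take a nondeterministic Turing machine with doubly exponential running time for SHOIQ, or triply exponential running time for SROIQ. Choose $m$ polynomial in the input length so that its computation fits in a $K\times K$ Cook–Levin table.

Give each element of $A\sqcap Max$ exactly one table symbol. A probe in $Max$ guesses one symbol per track and imposes it on its witness in (R1). If its six addresses form a $2\times3$ window, it requires that window to be legal. Using its first track, it also checks the initial row, the border markers and acceptance in the last row.

By Lemma 7, every window is checked, and all probes see the same symbol at a given address. So a model yields an accepting table. Conversely, an accepting table gives a model as in Section B.2, since $C$ has enough distinct values. This proves N2ExpTime-hardness and N3ExpTime-hardness.

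## B.4 Hardness for Independent Systems

Alternating space $f$ equals deterministic time $2^{O(f)}$ [5]. It therefore suffices to simulate an alternating machine whose configurations are words of length $K$, including end markers, over an alphabet $\Gamma$.

We assume that all computations halt and that each non-halting configuration has two successors. For $d\in\{0,1\}$, an interior symbol of successor $d$ is a function $F_d$ of the three symbols around that position. These functions leave halting configurations unchanged.

Let $r$ witness independence; the case of a converse is symmetric. Write $v_j$ for the $v$-value at the address with row $0$ and column $j$. A tuple of values $c=(c_\gamma)_{\gamma\in\Gamma}$ *spells $\gamma$ at $j$* if $\gamma$ is the only symbol with $v_j\ r\ c_\gamma$. It *encodes* a configuration if it spells its symbol at every position.

The payload consists of three tuples of features $c,c^0,c^1$, exactly one machine state, and a flag $Init$. A probe in $Max$ can test what these tuples spell at those of its addresses that lie in row $0$, because its features $x_1,\dots,x_6$ hold the corresponding values. We require the following.

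- If its first three tracks address consecutive positions where $c$ spells $\alpha,\beta,\gamma$, then $c^d$ spells $F_d(\alpha,\beta,\gamma)$ at the middle position.
- Both $c^0$ and $c^1$ spell the end markers at positions $0$ and $K-1$.
- If $c$ spells a symbol containing the head at its first address, the payload has the state shown in that symbol.
- If $Init$ holds, $c$ spells the symbol of the initial configuration at that address.

By Lemma 7, if the tuple $c$ of an initial probe encodes a configuration, then the probe has the correct state, and $c^0,c^1$ encode the two successors.

An initial probe with a universal machine state has, for both $d$, a reference to an initial probe whose $c$ equals its own $c^d$. With an existential state it has such a reference for at least one $d$. Rejecting states are forbidden. We assert that some initial probe has $Init$.

In a model, every reachable configuration encoded by an initial probe is accepting, by induction on the height of its computation tree. So the machine accepts.

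Conversely, suppose it accepts. Choose the $v$-values from a sufficiently large set all of whose subsets are traces of $r$. Every configuration then has an encoding. Use one payload for each reachable accepting configuration, with $Init$ on the initial one. This gives a model.

The new references preserve separation. We obtain 3ExpTime-hardness for SHOIQ(C) and 4ExpTime-hardness for SROIQ(C), which completes the proof of Theorem 1. ∎

# Appendix C. Undecidability

Both reductions start from the undecidable question whether a deterministic two-counter machine, started with zero counters, runs forever [15].

## C.1 Proof of Theorem 2

A KB that respects a separated profile is separated, so decidability follows from Theorem 1.

Suppose the profile is not separated. Take a shortest sequence $R_1,\dots,R_m$ in $G$ in which consecutive roles are linked, $R_1$ carries constraints and $R_m$ is back-counted. Let $S_j\in Q$ link $R_j$ and $R_{j+1}$.

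By minimality, no $R_j$ with $j<m$ is back-counted. Hence $R_j\sqsubseteq^*S_j$ for $j<m$, and $R_{j+1}\sqsubseteq^*S_j$ for $j+1<m$. Our KB contains all inclusions of $H$.

**References within the profile.** Choose $T\in P$ with $R_1\sqsubseteq^*T$ or $R_1^-\sqsubseteq^*T$. Let $E(f,f')$ be the axiom $\top\sqsubseteq\forall f,Tf'.\{eq\}$ in the first case, and $\top\sqsubseteq\forall Tf,f'.\{eq\}$ in the second.

This axiom forces $f(x)=f'(y)$ along each $R_1$-edge from $x$ to $y$ where both are defined. It is satisfied whenever that equation holds for all adjacent $x,y$ where both are defined.

We implement a reference from $X$ to $Y$ by

$$X\sqsubseteq\exists R_1.X',\qquad X'\sqsubseteq\exists R_1.X'',\qquad X''\sqsubseteq\exists R_1.Y.$$

The concepts $X',X''$ are fresh and have their own fresh features. Axioms $E$ copy the required values along the three edges.

In the intended model, each use of a reference gets two new intermediate nodes, which have only these fresh features. Each of them has just two neighbours, so the axioms $E$ cause no unwanted equations.

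**An injective predecessor map.** Let $A$ have features $v,p$. Assert $A(o)$, and put $A^+=A\sqcap\neg\{o\}$. We enforce:

> **(†)** There is an injective map $pred:A^+\to A$ with $v(pred(x))=p(x)$.

Partition $A$ into $A_0,A_1,A_2$, with indices taken modulo 3. Give $A_c$ features $v_c=v$ and $p_c=p$.

*Case 1: $m=1$ or $R_m\sqsubseteq^*S_{m-1}$.* Choose $S\in Q$ with $R_m^-\sqsubseteq^*S$. For each $c$, add $E(p_c,v_{c-1})$ and

$$A^+\sqcap A_c\sqsubseteq\exists R_j.A_{c-1}\ \ (j\le m),\qquad A^+\sqcap A_c\sqsubseteq{\le}1\,S_j.A_{c-1}\ \ (j<m),\qquad A_{c-1}\sqsubseteq{\le}1\,S.A_c.$$

The $m$ witnesses of $x\in A^+$ coincide. Let $pred(x)$ be this element. The $R_1$-edge gives the equation in (†), and the last axiom gives injectivity.

*Case 2: $m\ge2$ and $R_m^-\sqsubseteq^*S_{m-1}$.* For each $c$, add $E(v_{c-1},p_c)$ and

$$A^+\sqcap A_c\sqsubseteq\exists R_m.A_{c-1},\qquad A_{c-1}\sqsubseteq\exists R_j.A_c\sqcap{\le}1\,S_j.A_c\ \ (j<m).$$

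Let $pred(x)$ be an $R_m$-witness of $x\in A^+\sqcap A_c$. Then $x$ is its only $S_{m-1}$-successor in $A_c$, which gives injectivity. Moreover, $x$ is successively its witness for $R_{m-1},\dots,R_1$, which gives the equation.

**Unique names for numbers.** Let $B$ be a concept with features $x,y,u,w$. Give $A$ a feature $z$, with a reference to $\{o\}$ that makes $z=v(o)$. Below, $\leadsto$ denotes a reference, and primes mark features of its witness.

1. $A\sqcap(v=z)\sqsubseteq\{o\}$.
2. $A\leadsto A^+$ with $p'=v$.
3. $A^+\leadsto B$ with $x'=v$, $y'=p$, $u'=z$.
4. $B\leadsto A^+$ with $p'=u$, $v'=w$.
5. $B\leadsto B$ with $x'=x$, $y'=y$, $u'=w$.
6. $B\sqcap(w=x)\sqsubseteq(u=y)$.

In a model, let $a_0=o$, let $a_{i+1}$ be a witness of rule 2 for $a_i$, and put $n_i=v(a_i)$. We prove by induction that

- $a_i$ is the only element of $A$ with $v=n_i$;
- $a_{i+1}$ is the only element of $A^+$ with $p=n_i$.

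For each $i$, the first statement implies the second by (†). For $i=0$, the first statement is rule 1.

Assume both up to $i$, and let $a\in A$ have $v(a)=n_{i+1}$. Then $a\ne o$, since otherwise rule 1 would give $a_{i+1}=o$. Follow rule 3 from $a$, and then rule 5 a total of $i$ times. By rule 4 and the induction hypothesis, the elements visited have

$$(u,w)=(n_0,n_1),\ \dots,\ (n_i,n_{i+1}).$$

All of them have $x=v(a)$ and $y=p(a)$. Rule 6 at the last one gives $p(a)=n_i$, so $a=a_{i+1}$. This completes the induction.

The $n_i$ are distinct. Indeed, $n_i=n_j$ with $i<j$ implies $a_i=a_j$. This is impossible for $i=0$, and otherwise gives $n_{i-1}=n_{j-1}$.

**The machine.** For each control state, use a concept with features $c_1,c_2,f,z$, where again $z=v(o)$. The value $n_i$ represents the number $i$, so the zero test is $c_j=z$.

An increment of counter $j$ uses a reference to $A^+$ with $p'=c_j$ and $v'=f$. A decrement of a nonzero counter uses one with $v'=c_j$ and $p'=f$. By the two statements above, $f$ is then the correct new value.

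A further reference leads to the next control state, with the updated counters. We assert an initial configuration with $c_1=c_2=z$, and make the halting state empty. In every model, the references follow the run of the machine. So the run is infinite.

Conversely, suppose the run is infinite. Choose distinct values $n_0,n_1,\dots$, and take the following elements:

- $a_i\in A_{i\bmod3}$ with $v=n_i$ and $p=n_{\max(i-1,0)}$;
- for all $i,j$, an element of $B$ with $(x,y,u,w)=(n_{i+1},n_i,n_j,n_{j+1})$;
- one element for each configuration of the run.

Define $v_c,p_c$ only on $A_c$. Join consecutive $a_i$ by the roles required in Case 1 or Case 2, add the intermediate nodes of all references, and close under $H$.

Each $a_i$ has at most one neighbour in each $A_c$. Hence the at-most restrictions and the axioms $E$ used for (†) hold. The remaining axioms hold by construction. The KB respects the profile, is in PNF and uses one nominal. ∎

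## C.2 Proof of Proposition 3

Configuration elements have functional concrete roles $c_1,c_2,z$ and a successor along a role $next$. The interval $z$ is preserved along $next$, and initially $c_1=c_2=z$.

An increment requires the old counter interval to *meet* the new one. A decrement requires the new interval to meet the old one. An unchanged counter is copied, the zero test is $c_j=z$, and the halting state is empty. All of this is expressible in PNF.

Let $\rho$ contain all Allen relations except *starts*, *finishes* and their converses. Suppose that every pair of intervals used by configuration elements lies in a relation of $\rho$. Among these intervals, each then meets at most one and is met by at most one.

Consequently, the counter value $i$ is always represented by the unique interval reached from $z$ in $i$ such steps. These intervals are distinct, so the simulation is faithful. Conversely, an infinite run gives a model using the intervals $[i,i+1]$.

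It remains to impose the condition on $\rho$. Require $\exists S.\{o\}\sqcap\forall S.\{o\}$ of every configuration element, and let $c,c'$ range over $c_1,c_2,z$. Any one of the following suffices.

- **Violating only (P2).** Take a non-functional concrete role $g$. Require $\exists Sg,c.\{eq\}$ of configuration elements, and $\forall g,g.\rho$ of $o$.
- **Violating only (P1).** Use the same axioms with $g$ replaced by the path $S'g$, where $g$ is functional and $S'$ is an unbounded role.
- **Violating only (P3).** Require $\forall S^-c,\,S^-c'.\rho$ of $o$.

In each case the model with intervals $[i,i+1]$ extends to satisfy the added axioms. No role is counted, and the first version is in PNF and has no inverse roles. ∎

# References

[1] F. Baader, S. Borgwardt, F. De Bortoli and P. Koopmann. Concrete domains meet expressive cardinality restrictions in description logics. CADE 2025. arXiv:2505.21103.

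[2] F. Baader and J. Rydval. Using model theory to find decidable and tractable description logics with concrete domains. *J. Automated Reasoning* 66, 2022.

[3] A. Bhardwaj. Extending SROIQ with constraint networks and grounded circumscription. arXiv:1508.00116, 2015.

[4] S. Borgwardt, F. De Bortoli and P. Koopmann. The precise complexity of reasoning in ALC with ω-admissible concrete domains. DL 2024. arXiv:2405.19096.

[5] A. Chandra, D. Kozen and L. Stockmeyer. Alternation. *J. ACM* 28, 1981.

[6] S. Demri and T. Gu. Robustness of constraint automata for description logics with concrete domains. arXiv:2601.19644, 2026.

[7] I. Horrocks, O. Kutz and U. Sattler. The even more irresistible SROIQ. KR 2006.

[8] I. Horrocks and U. Sattler. A tableau decision procedure for SHOIQ. *J. Automated Reasoning* 39, 2007.

[9] Y. Kazakov. RIQ and SROIQ are harder than SHOIQ. KR 2008. Also: SRIQ and SROIQ are harder than SHOIQ. DL 2008.

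[10] N. Labai, M. Ortiz and M. Šimkus. An ExpTime upper bound for ALC with integers. KR 2020. arXiv:2006.02078.

[11] N. Labai. *Automata-Based Reasoning for Decidable Logics with Data Values*. PhD thesis, TU Wien, 2021.

[12] C. Lutz. Adding numbers to the SHIQ description logic: first results. KR 2002.

[13] C. Lutz, C. Areces, I. Horrocks and U. Sattler. Keys, nominals, and concrete domains. *J. Artificial Intelligence Research* 23, 2005.

[14] C. Lutz and M. Miličić. A tableau algorithm for description logics with concrete domains and general TBoxes. *J. Automated Reasoning* 38, 2007.

[15] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[16] S. Rudolph and B. Glimm. Nominals, inverses, counting, and conjunctive queries or: why infinity is your friend! *J. Artificial Intelligence Research* 39, 2010.

[17] N. Sauer. On the density of families of sets. *J. Combinatorial Theory A* 13, 1972. Independently: S. Shelah, *Pacific J. Mathematics* 41, 1972.

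[18] S. Tobies. *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. PhD thesis, RWTH Aachen, 2001. arXiv:cs/0106031.
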